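\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rbd}{rbd}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\para}{par}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Max}{Max}
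\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Linear Lagrange Multipliers, Duality, and Sensitivity in Set-Valued Convex Programming for Almost Every Right-Hand Side}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a scalar convex program, for almost every right-hand side satisfying the Slater condition, one linear functional is both a Lagrange multiplier and, up to sign, the derivative of the optimal value. In vector and set-valued programs these two roles have been given to closed convex processes. We determine exactly in which dimensions linear operators can play them, at all minimal points at once, for almost every right-hand side. Consider the closed convex programs with $m$ constraints and $n$ objectives. Linear Lagrange multipliers are guaranteed at all minimal points, proper or not, if and only if $m=1$ or $n\le 2$. The Lagrange process, which measures sensitivity, is guaranteed to be linear at all minimal points if and only if $n\le 3$. For $n\ge4$, the points where it is not linear have zero $(n-3)$-dimensional Hausdorff measure, and this exponent is sharp. For semialgebraic programs, a single operator plays both roles in all dimensions.
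\end{abstract}

\noindent\textbf{AMS classification:} 90C29, 90C25, 90C31, 90C46, 52A20

\section{Introduction}
The interpretation of Lagrange multipliers as prices rests on two facts of scalar convex programming. Under the Slater condition a linear multiplier exists. For almost every right-hand side it is unique, and it is the negative of the gradient of the marginal function \cite{Rock}. Much of the duality and sensitivity theory of vector and set-valued optimization is a search for substitutes for these two facts.

In the classical approach the multipliers are linear operators. They exist at weak minimal points and at properly minimal points \cite{Corley,Jahn,SNT}, but at an arbitrary minimal point there may be no operator that preserves minimality. Lexicographic orders \cite{ML} and set-valued dual variables \cite{Hamel} offer other frameworks. Garc\'ia-Casta\~no and Melguizo Padial \cite{GM22} proved that a pointed closed convex process can always be taken as a multiplier, and they have recently treated nonconvex programs as well \cite{GM26}.

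Sensitivity has followed a similar path. Since the work of Tanino \cite{Tanino} and Shi \cite{Shi}, it has been measured by contingent derivatives. In \cite{GM22} these derivatives are expressed through the Lagrange process introduced in \cite{GM19}. For a scalar program with a differentiable marginal function, that process reduces to the classical multiplier.

These results concern one fixed right-hand side. They do not say whether processes are needed only for exceptional right-hand sides, as one-sided derivatives are in the scalar case, or whether they are intrinsic to vector programs. Scalarization does not settle the matter, because it gives one null set for each weight and there is a continuum of weights. The genericity theorems that we know either assume smooth or tame data \cite{Ioffe,SR}, or also discard a null set of objectives or weights \cite{DL,KS,PT}. However, a null set of weights may support the whole efficient frontier, and one such set supports all the improper minimal points.

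In this paper we answer the question completely in terms of the number $m$ of constraints and the number $n$ of objectives. No smoothness is assumed and no minimal point is discarded. Consider the following two statements.
\begin{itemize}
\item[(A)] For almost every right-hand side satisfying the Slater condition, every minimal point has a linear Lagrange multiplier.
\item[(B)] For almost every such right-hand side, the Lagrange process is linear at every minimal point.
\end{itemize}
We prove that (A) holds for all closed convex programs if and only if $m=1$ or $n\le2$, and that (B) holds for all of them if and only if $n\le3$. In particular, with at most three objectives and for almost every right-hand side, a differentiable branch of the efficient frontier passes through each properly minimal point. With four objectives this can fail for \emph{every} right-hand side. We also find the sharp size of the exceptional sets in (B), and we prove (B) for $n\le 3$ when the constraints take values in a separable Banach space. For semialgebraic programs both statements hold for all $m$ and $n$.

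Our arguments draw on several earlier ideas. The proof of (A) adapts lexicographic separation and facial reduction \cite{BW,ML}, and for $n=2$ it uses a theorem of Larman \cite{Larman} that was applied to generic optimization in \cite{DL}. The proof of (B) uses a variant of Minty's parametrization \cite{Minty} to reach a Morse--Sard problem of class $C^{1,1}$, and its sharpness rests on functions of the type found by Whitney \cite{Whitney}. The closest geometric work is that of Pavlica and Zaj\'i\v{c}ek. Continuing \cite{ELR}, they related the directions of segments on convex surfaces to tangent hyperplanes of d.c.\ functions and studied directions parallel to a fixed subspace \cite{PZ07}. They also proved the Morse--Sard theorem for d.c.\ functions in the plane \cite{PZ06}. Non-unique multipliers become segments under polarity, so the case $m=1$ of (B) is a close relative of those results.

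Section~\ref{sec:pre} collects notation and the results that we quote. In Section~\ref{sec:mult} we formulate the program and settle (A) in Theorems~\ref{thm:mult} and~\ref{thm:peano}. Section~\ref{sec:dual} gives the consequence for duality. In Section~\ref{sec:sens} we settle (B) in Theorems~\ref{thm:sens} and~\ref{thm:sharp}, and Theorem~\ref{thm:both} determines when one operator serves both purposes. Section~\ref{sec:con} contains conclusions and open problems.

\section{Preliminaries and Notation}\label{sec:pre}
For normed spaces $Z$ and $Y$, we write $L(Z,Y)$ for the continuous linear operators and $\pi:Z\times Y\to Z$ for the projection. The Euclidean norm is $|\cdot|$. A process is a set-valued map whose graph is a cone. The contingent derivative $DH(z,y)$ of a set-valued map $H$ is the process whose graph is the contingent cone to $\Graph(H)$ at $(z,y)$. If $\Graph(H)$ is convex, this cone is $\cl\cone(\Graph(H)-(z,y))$.

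Let $Y$ be ordered by a pointed convex cone $Y_+$, and let $y\in A\subset Y$. We write $y\in\Min(A)$ if $A\cap(y-Y_+)=\{y\}$, and $y\in\Max(A)$ if $A\cap(y+Y_+)=\{y\}$. We call $y$ properly minimal, written $y\in\Pos(A)$, if it minimizes over $A$ some $\lambda\in Y^*$ that is positive on $Y_+\setminus\{0\}$.

For a finite-dimensional convex set $K$, we denote its relative interior by $\ri K$, and we put $\rbd K:=K\setminus\ri K$ and $\para K:=\spn(K-K)$. Linear maps commute with $\ri$, and distinct faces of a convex set have disjoint relative interiors \cite[Sections 6 and 18]{Rock}. We write $\cH^s$ for Hausdorff measure and $\cH^s_\infty$ for Hausdorff content; they have the same null sets. The measure $\cH^0$ is the counting measure, and $\cH^0_\infty$ equals $1$ on non-empty sets.

\begin{theorem}[Larman \cite{Larman}; see also \cite{CD,DL}]\label{thm:larman}
Let $K\subset\R^N$ be a closed convex set with non-empty interior. The union of the relative boundaries of the proper exposed faces of $K$ is $\cH^{N-1}$-null.
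\end{theorem}
The theorem is usually stated for compact sets. The form above follows by intersecting $K$ with large balls.

A Borel subset $B$ of a separable Banach space is Aronszajn null if, for every sequence $(h_i)$ of non-zero vectors with dense span, $B$ is a union of Borel sets $B_i$ such that $B_i$ meets each line of direction $h_i$ in a set of length zero. These are the Borel sets that are null for every non-degenerate Gaussian measure; in $\R^m$ they are the Lebesgue null Borel sets \cite[Chapter 6]{BL}. We call a set \emph{negligible} if it is both meagre and Aronszajn null.

We use the following facts on semialgebraic sets \cite{BCR,vdD}.
\begin{itemize}
\item[(S1)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. In a semialgebraic family, the parameters whose member has a given dimension form a semialgebraic set, and one parameter for each distinct member can be selected semialgebraically.
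\item[(S2)] The union of a semialgebraic family $(A_\theta)_{\theta\in\Theta}$ of sets of dimension at most $d$ has dimension at most $\dim\Theta+d$. Equality holds if the sets are pairwise disjoint and have dimension $d$.
\item[(S3)] A semialgebraic set is a finite union of smooth semialgebraic manifolds. The critical values of the restriction to such a manifold of a linear map into $\R^m$ form a semialgebraic set of dimension less than $m$.
\end{itemize}

\section{Problem Formulation and Linear Lagrange Multipliers}\label{sec:mult}
In this section we show that the absence of a linear multiplier forces the right-hand side onto the relative boundary of the projection of a large face. Counting such faces gives Theorem~\ref{thm:mult}. We then show that its restrictions on the dimensions cannot be relaxed.

Throughout the paper, $X$ is a real vector space and $Z$ is a separable Banach space preordered by a convex cone $Z_+$ with non-empty interior. The space $Y$ has finite dimension $n\ge1$ and is ordered by a closed pointed convex cone $Y_+$ with non-empty interior. We fix $e\in\inte Y_+$. These conditions on $Y$ are the ones in force in the sensitivity theorem \cite[Theorem 5.8]{GM22}. Let $\Omega\subset X$ be a non-empty convex set. Let $F:\Omega\rightrightarrows Y$ and $G:\Omega\rightrightarrows Z$ have non-empty values, and assume that $F+Y_+$ and $G+Z_+$ have convex graphs. We study the programs
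\[
\Min\ F(x)\quad\text{such that}\quad x\in\Omega,\quad G(x)\cap(z-Z_+)\neq\emptyset. \tag{$P(z)$}
\]
Let $V(z)$ be the image under $F$ of the feasible set of $(P(z))$, and put $M(z):=\Min V(z)=\Min(V(z)+Y_+)$. We define
\[
C:=\Graph(V+Y_+)=\bigcup_{x\in\Omega}(G(x)+Z_+)\times(F(x)+Y_+),\qquad U:=G(\Omega)+\inte Z_+ .
\]
The set $C$ is convex and $C+Z_+\times Y_+=C$. The open set $U$ consists of the right-hand sides that satisfy the Slater condition. It follows from the formula for $C$ that
\begin{equation}\label{eq:int}
(z,y+re)\in\inte C\quad\text{for all } z\in U,\ y\in Y, \text{ and all sufficiently large } r.
\end{equation}
We call the program \emph{closed}, or \emph{semialgebraic}, if $C$ is. By (S1), programs with semialgebraic data, such as convex polynomial or semidefinite programs, are semialgebraic.

For $(z,y)\in\cl C$ we put
\[
\cS(z,y):=\{(p,\lambda)\in Z^*\times Y^*:\ \langle p,z'-z\rangle+\langle\lambda,y'-y\rangle\ge0\ \text{ for all }(z',y')\in C\}.
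\]
Thus $\lambda$ is a weight supporting $y$, and $p$ is a scalar multiplier for that weight. Every such $\lambda$ is non-negative on $Y_+$. If $z\in U$ and $(p,\lambda)\ne(0,0)$, then $\langle\lambda,e\rangle>0$ by \eqref{eq:int}.

The next notion is that of \cite[Definition 3.2]{GM22}, for a process that is a linear operator. As there, the cone $Z_+$ appears inside the Lagrangian and no positivity is imposed on the multiplier.

\begin{definition}
An operator $T\in L(Z,Y)$ is a \emph{linear Lagrange multiplier} of $(P(z))$ at $y\in M(z)$ if $y$ is a minimal point of
\[
\Psi_z(T):=\bigcup_{x\in\Omega}\big(F(x)+T(G(x)-z+Z_+)\big).
\]
\end{definition}
We have $V(z)\subset\Psi_z(T)$ and $\Psi_z(T)+Y_+=\{y'+T(z'-z):(z',y')\in C\}$. Hence $T$ is a linear Lagrange multiplier at $y$ if and only if
\begin{equation}\label{eq:mult}
(z+u,\ y-Tu-y_+)\notin C\quad\text{for all } u\in Z \text{ and } y_+\in Y_+\setminus\{0\}.
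\end{equation}
Even for very simple programs, some right-hand sides have to be excluded.

\begin{example}
Let $\Omega=\R^2$, $F(x)=(\max\{x_1^2-x_2,0\}^2,\,x_1)$, and $G(x)=x_2$, with the usual orders. Then $U=\R$ and $(0,0)\in M(0)$. Let $T=(T_1,T_2)$. Take $x=(-s,s^2)$ if $T_1\le0$, and $x=(-s,-s^2)$ if $T_1>0$. For small $s>0$ we get $F(x)+TG(x)\in-\R^2_+\setminus\{0\}$. So $(P(0))$ has no linear Lagrange multiplier at $(0,0)$.
\end{example}

In the rest of this section $Z=\R^m$. We will prove more than existence: independent scalar multipliers can be assembled into one operator.

\begin{definition}
A point $z\in U$ is \emph{regular} if the following holds. For every $y\in M(z)$, every integer $c\ge0$, and all $(p_1,\lambda_1),\dots,(p_c,\lambda_c)\in\cS(z,y)$ with $\lambda_1,\dots,\lambda_c$ linearly independent, there is a linear Lagrange multiplier $T$ at $y$ such that $\lambda_i\circ T=p_i$ for $1\le i\le c$. We denote by $\cN$ the set of points of $U$ that are not regular.
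\end{definition}
The case $c=0$ says that, if $z$ is regular, every minimal point of $(P(z))$ has a linear Lagrange multiplier.

\begin{definition}
Let $K$ be a finite-dimensional convex set and $c\ge1$. Take $c$ linear functionals whose restrictions to $\para K$ are linearly independent. The set of points of $K$ at which all of them attain their minimum over $K$, if non-empty, is a \emph{$c$-fold exposed face} of $K$.

The only \emph{face of order $0$} of $C$ is $C$. A \emph{face of order $j\ge1$} is a $c$-fold exposed face of a face of order $j-c$, for some $1\le c\le j$.
\end{definition}
All these sets are faces of $C$ in the usual sense. One face may have several orders.

\begin{lemma}\label{lem:faces}
Let $N=m+n$.
\begin{itemize}
\item[(i)] Every face of order $j$ has dimension at most $N-j$, and only countably many of them have dimension $N-j$.
\item[(ii)] If $C$ is semialgebraic, the faces of order $j$ and dimension $d$ form a semialgebraic family $(K_\theta)_{\theta\in\Theta_{j,d}}$ with $\dim\Theta_{j,d}\le N-j-d$.
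\end{itemize}
\end{lemma}
\begin{proof}
(i) A $c$-fold exposed face $K'$ of $K$ satisfies $\dim K'\le\dim K-c$. This gives the bound, and the bound is attained only if equality holds at every step. So it suffices to show that a convex set $K$ has countably many $c$-fold exposed faces $K'$ of dimension $\dim K-c$. We may assume that $K$ has non-empty interior in a Euclidean space. The vectors $a_1,\dots,a_c$ that define $K'$ then form a basis of $(\para K')^\perp$. Hence
\[
\ri K'-\{t_1a_1+\dots+t_ca_c:\ t_1,\dots,t_c>0\}
\]
is a non-empty open set. The metric projection onto $\cl K$ maps it onto $\ri K'$. Distinct faces therefore give disjoint open sets, and there are countably many of these.

(ii) A face of order $j$ is determined, through a first-order formula, by a list of $j$ functionals divided into blocks. By (S1), the faces of order $j$ and dimension $d$ form a semialgebraic family without repetitions. Let $W_j$ be the union of all faces of order $j$. Their relative interiors are disjoint, so (S2) gives $\dim\Theta_{j,d}+d\le\dim W_j$. It remains to prove that $\dim W_j\le N-j$.

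Let $K$ be a semialgebraic convex set of dimension $d$, and consider a smooth manifold contained in the union of its $c$-fold exposed faces. At each of its points, the tangent space lies in $\para K$ and is annihilated by $c$ functionals that are independent on $\para K$. By (S3), that union has dimension at most $d-c$. Now (S2) yields
\[
\dim W_j\le\max_{1\le c\le j}\ \max_d\,(\dim\Theta_{j-c,d}+d-c)\le\max_{1\le c\le j}(\dim W_{j-c}-c).
\]
Since $\dim W_0=N$, the claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:obstruction}
Let $z\in\cN$. There exist $j\in\{1,\dots,n-1\}$, a face $K$ of order $j$, and $y_+\in Y_+\setminus\{0\}$ such that
\[
z\in\rbd\pi(K),\qquad \dim K=\dim\pi(K)+n-j,\qquad K+(0,y_+)\subset K .
\]
\end{lemma}
\begin{proof}
Choose $y\in M(z)$ and $\ell_i=(p_i,\lambda_i)$, $1\le i\le c$, for which regularity fails. After a translation we may assume that $(z,y)=(0,0)$. Consider extensions $\ell_1,\dots,\ell_j$ of this list, with $j\ge c$ and $\ell_i=(p_i,\lambda_i)$, and put
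\[
K_0:=C,\qquad K_i:=K_{i-1}\cap\ker\ell_i .
\]
Call an extension admissible if $\lambda_1,\dots,\lambda_j$ are linearly independent and, for $c<i\le j$, the functional $\ell_i$ is non-negative and not identically zero on $K_{i-1}$. The original list is admissible and $j\le n$, so we can fix an admissible extension of maximal length $j$. Then $\ell_i\ge0$ on $K_{i-1}$ for every $i\le j$, and $K:=K_j$ is a face of order $j$ that contains the origin. Put $Y_j:=\bigcap_{i\le j}\ker\lambda_i$, a subspace of dimension $n-j$.

Since the $\lambda_i$ are independent, there is $T\in L(Z,Y)$ with $\lambda_i\circ T=p_i$ for all $i\le j$. By assumption $T$ is not a multiplier. So \eqref{eq:mult} provides a point $w=(u,-Tu-y_+)\in C$ with $y_+\in Y_+\setminus\{0\}$. It satisfies $\ell_i(w)=-\ell_i(0,y_+)$ for every $i$. Both $w$ and $(0,y_+)$ belong to $K_0$. If both belong to $K_{i-1}$, then $\ell_i$ is non-negative at both, so it vanishes at both and they belong to $K_i$. Therefore $(0,y_+)\in K$ and $y_+\in Y_j$. It follows that $j\le n-1$ and $K+(0,y_+)\subset K$.

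The origin is not in $\ri K$. Otherwise $(0,-\varepsilon y_+)\in C$ for some $\varepsilon>0$, which contradicts $0\in M(0)$. Hence some $\ell=(p,\lambda)$ is non-negative and not identically zero on $K$. By the maximality of $j$, the weight $\lambda$ is a linear combination of the $\lambda_i$. Subtracting the same combination of the $\ell_i$ does not change $\ell$ on $K$, so we may assume that $\lambda=0$. Then $p$ is non-negative and not identically zero on $\pi(K)$, and thus $0\in\rbd\pi(K)$. As $0\in U\subset\inte\pi(C)$, we also get $j\ge1$.

Finally, let $Y_K:=\{v:(0,v)\in\para K\}$. We have $Y_K\subset Y_j$ and $\dim K=\dim\pi(K)+\dim Y_K$. Suppose that $Y_K\ne Y_j$, and take $\lambda'\in Y^*$ that vanishes on $Y_K$ but not on $Y_j$. The rule $\langle p',u\rangle:=-\langle\lambda',v\rangle$, for $(u,v)\in\para K$, defines a linear functional on $\pi(\para K)$, which we extend to $Z$. Then $(p+p',\lambda')$ agrees with $\ell$ on $K$, and $\lambda'$ is independent of $\lambda_1,\dots,\lambda_j$. This contradicts the maximality of $j$. So $\dim Y_K=n-j$.
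\end{proof}

\begin{theorem}\label{thm:mult}
Let $Z=\R^m$. The following statements hold.
\begin{itemize}
\item[(i)] If $n=1$, then $\cN$ is empty. If $m=1$, then $\cN$ is countable, whatever the value of $n$.
\item[(ii)] If $n=2$ and the program is closed, then $\cN$ is Lebesgue null.
\item[(iii)] If the program is semialgebraic, then $\cN$ is contained in a semialgebraic set of dimension less than $m$.
\end{itemize}
In each case, for almost every $z\in U$, every minimal point of $(P(z))$ has a linear Lagrange multiplier.
\end{theorem}
\begin{proof}
Let $z\in\cN$, and take $j$, $K$, and $y_+$ from Lemma~\ref{lem:obstruction}.

(i) The inequalities $1\le j\le n-1$ exclude $n=1$. If $m=1$, then $\pi(K)$ is a non-degenerate interval and $z$ is one of its endpoints. Hence $\dim K=1+n-j$. By Lemma~\ref{lem:faces}(i) there are countably many such faces, and each gives at most two values of $z$.

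(ii) Here $j=1$, so $K$ is a proper exposed face of $C\subset\R^{m+2}$. Let $B$ be the union of the relative boundaries of all such faces. Theorem~\ref{thm:larman} gives $\cH^{m+1}(B)=0$. Fix $\mu\in Y^*$ positive on $Y_+\setminus\{0\}$. The image $B'$ of $B$ under the linear map $(z',y')\mapsto(z',\langle\mu,y'\rangle)$ is Lebesgue null in $\R^{m+1}$.

Choose $y$ with $(z,y)\in K$. The points $(z,y+ty_+)$, $t\ge0$, lie in $K$. They do not lie in $\ri K$, because $z\notin\ri\pi(K)=\pi(\ri K)$. So the section of $B'$ over each $z\in\cN$ contains a half-line. By Fubini's theorem, $\cN$ is null.

(iii) Fix $j$ and $d$, and consider the parameters $\theta\in\Theta_{j,d}$ with $\dim\pi(K_\theta)=d-n+j$. By Lemma~\ref{lem:faces}(ii) and (S2), the union of the corresponding sets $\rbd\pi(K_\theta)$ is semialgebraic and has dimension at most
\[
(m+n-j-d)+(d-n+j-1)=m-1 .
\]
Finitely many such unions cover $\cN$.
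\end{proof}

In all the remaining dimensions the conclusion is false, even for linear maps on a compact convex set.

\begin{theorem}\label{thm:peano}
Let $m\ge2$ and $n\ge3$, and order $Z=\R^m$ and $Y=\R^n$ by their non-negative orthants. There is a closed program, with $\Omega\subset\R^{n+2}$ compact and with $F$ and $G$ linear, that has the following property. For every $z$ in a non-empty open subset of $U$, some minimal point of $(P(z))$ has no linear Lagrange multiplier.
\end{theorem}
\begin{proof}
Assume first that $m=2$. Let
\[
Q:=\{u\in\R^2:\ u_2\ge\min\{u_1,0\}^2\},\qquad \delta(u):=\dist(u,Q)^2\le|u|^2 .
\]
The set $Q$ is closed and convex, and $0$ is one of its extreme points. Every line through $0$ contains a segment $[0,v]\subset Q$ with $v\ne0$. Indeed, take $v=(1,0)$ on the horizontal line, and a short vector with $v_2>0$ on any other line.

Let $\gamma:[-3,0]\to[0,1]^2$ be a continuous curve with $\gamma([-2,-1])=[0,1]^2$. For $(\xi,u)\in[-3,0]\times[-1,1]^2$, put $t:=\gamma(\xi)+u$ and
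\[
g(\xi,u):=\Big(t;\ \ \xi,\ \ \xi^2-t_1-t_2+\delta(u),\ \ -\sqrt{|u|},\ \dots,\ -\sqrt{|u|}\Big)\in\R^2\times\R^n .
\]
Let $\Omega$ be the convex hull of these points, and let $G(t,y'):=t$ and $F(t,y'):=y'$. Then $\Omega$ is compact and $C=\Omega+\R^{n+2}_+$ is closed. Fix $z\in[0,1]^2$, choose $\xi_0\in[-2,-1]$ with $\gamma(\xi_0)=z$, and define $y$ by $(z,y)=g(\xi_0,0)$. The point $g(\xi_0,(-1,-1))$ shows that $z\in U$.

We first check that $y\in M(z)$. The functional $\ell(t,y'):=t_1+t_2-2\xi_0y'_1+y'_2$ satisfies
\[
\ell(g(\xi,u))=(\xi-\xi_0)^2+\delta(u)-\xi_0^2 ,
\]
so it attains its minimum over $\Omega$ at $(z,y)$. Let $(t,y')\in\Omega$ with $t\le z$ and $y'\le y$. The coefficients of $\ell$ are non-negative, and those of $t_1,t_2$ are positive. Hence $\ell(t,y')=\ell(z,y)$ and $t=z$. Thus $(t,y')$ is a convex combination of points $g(\xi_0,u)$ with $u\in Q$, and the same combination of the vectors $u$ is $0$. Since $0$ is an extreme point of $Q$, all these vectors vanish. So $y'=y$.

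Now suppose that $T$, with rows $T_1,\dots,T_n$, is a linear Lagrange multiplier at $y$. Then $y$ is a minimal point of the convex set $\{y'+T(t-z):(t,y')\in\Omega\}$. Therefore it minimizes some $\mu\in\R^n_+\setminus\{0\}$ over that set. Put $q:=\sum_i\mu_iT_i-\mu_2(1,1)$. Evaluating at $g(\xi,u)$, we obtain
\[
\mu_1(\xi-\xi_0)+\mu_2\big(\xi^2-\xi_0^2+\delta(u)\big)-(\mu_3+\dots+\mu_n)\sqrt{|u|}+\langle q,\gamma(\xi)+u-z\rangle\ge0 .
\]
Taking $\xi=\xi_0$ and letting $u\to0$ gives first $\mu_3=\dots=\mu_n=0$, and then $q=0$. Taking $u=0$ and letting $\xi\to\xi_0$ from both sides then gives $\mu_1=-2\xi_0\mu_2$. Consequently $\mu_2>0$ and $\mu_1T_1+\mu_2T_2=\mu_2(1,1)$.

Choose $v\neq0$ with $T_1v=0$ and $[0,v]\subset Q$. Then $T_2v=v_1+v_2$. For small $s>0$, the point $(t,y')=g(\xi_0,sv)$ satisfies
\[
y'+T(t-z)-y=\big(0,\ 0,\ sT_3v-\sqrt{s|v|},\ \dots,\ sT_nv-\sqrt{s|v|}\big)\in-\R^n_+\setminus\{0\}.
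\]
This is a contradiction.

If $m>2$, append $m-2$ zero components to $G$ and take $z\in[0,1]^2\times(0,\infty)^{m-2}$. By \eqref{eq:mult}, the restriction of a multiplier to $\R^2\times\{0\}$ would be a multiplier of the previous program.
\end{proof}

\begin{remark}
By \cite[Theorem 3.9]{GM22}, each of these minimal points does have a pointed closed convex process as a Lagrange multiplier. Thus, from two constraints and three objectives on, a small perturbation of the right-hand side need not remove the need for nonlinear multipliers.
\end{remark}

\section{Duality}\label{sec:dual}
The previous results decide when the variables of the dual program may be restricted to linear operators. Consider
\[
\Max\ \Phi_z,\qquad\text{where}\quad \Phi_z:=\bigcup_{T\in L(Z,Y)}\Min\Psi_z(T). \tag{$D(z)$}
\]
Here the optimal points of the dual program are maximal, and not only weak maximal.

\begin{theorem}
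The equality $M(z)=V(z)\cap\Max\Phi_z$ holds if and only if every minimal point of $(P(z))$ has a linear Lagrange multiplier. In particular, it holds for almost every $z\in U$ in each case of Theorem~\ref{thm:mult}, and it can fail on a non-empty open subset of $U$ whenever $m\ge2$ and $n\ge3$.
\end{theorem}
\begin{proof}
Recall that $V(z)\subset\Psi_z(T)$ for every $T$. Hence the conditions $y\in V(z)$, $y'\in\Phi_z$, and $y\le y'$ imply $y=y'$. So $V(z)\cap\Max\Phi_z=V(z)\cap\Phi_z$. By the same inclusion, $V(z)\cap\Phi_z$ is the set of points of $M(z)$ that have a linear Lagrange multiplier. The second assertion follows from Theorems~\ref{thm:mult} and~\ref{thm:peano}.
\end{proof}

\section{Sensitivity Analysis}\label{sec:sens}
In this section $Z$ is again a separable Banach space. We first explain what linearity of the Lagrange process means for the efficient frontier. Then we measure the set on which linearity fails.

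\begin{definition}
Let $z\in U$ and $(z,y)\in\cl C$. The \emph{Lagrange process} of $(P(z))$ at $y$ \cite{GM19,GM22} is given by
\[
\cL_{z,y}(u):=\{v\in Y:\ \langle p,u\rangle\le\langle\lambda,v\rangle\ \text{ for all }(p,\lambda)\in\cS(z,y)\},\qquad u\in Z.
\]
An operator $T\in L(Z,Y)$ \emph{represents} $\cL_{z,y}$ if $\cL_{z,y}(u)=Tu+\cL_{z,y}(0)$ for every $u\in Z$. If there is such an operator, we say that $\cL_{z,y}$ is \emph{linear}.
\end{definition}
For $(z,y)\in C$, the bipolar theorem gives the formula of \cite[Theorem 5.5]{GM22}:
\begin{equation}\label{eq:der}
D(V+Y_+)(z,y)(u)=\cL_{z,y}(-u),\qquad u\in Z .
\end{equation}

\begin{proposition}\label{prop:lin}
An operator $T$ represents $\cL_{z,y}$ if and only if $p=\lambda\circ T$ for every $(p,\lambda)\in\cS(z,y)$. The process $\cL_{z,y}$ is linear if and only if, for every $\lambda$, there is at most one $p$ with $(p,\lambda)\in\cS(z,y)$.
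\end{proposition}
\begin{proof}
If $T$ represents $\cL_{z,y}$, then $Tu\in\cL_{z,y}(u)$. So every $(p,\lambda)\in\cS(z,y)$ satisfies $\langle p,u\rangle\le\langle\lambda,Tu\rangle$ for all $u$, that is, $p=\lambda\circ T$. The converse follows at once from the definition.

In particular, linearity implies the uniqueness of $p$. Assume that uniqueness holds. Since $\cS(z,y)$ is a convex cone, $\cS(z,y)-\cS(z,y)$ is a subspace, and it contains no pair $(p,0)$ with $p\ne0$. Hence it is the graph of a linear map $\lambda\mapsto p$ on a subspace of $Y^*$. Extend this map linearly to $Y^*$. As $Y$ is finite-dimensional, the extension is the adjoint of some $T\in L(Z,Y)$.
\end{proof}

At a properly minimal point, linearity is equivalent to an envelope theorem of the classical kind.

\begin{theorem}\label{thm:branch}
Assume that the program is closed. Let $z\in U$, $y\in\Pos(V(z))$, and $T\in L(Z,Y)$. The following statements are equivalent.
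\begin{itemize}
\item[(i)] $T$ represents $\cL_{z,y}$.
\item[(ii)] There is a selection $\sigma$ of $M$ on a neighbourhood of $z$, with $\sigma(z)=y$, that is G\^ateaux differentiable at $z$ with derivative $-T$.
\end{itemize}
In that case $T$ is a linear Lagrange multiplier at $y$. If $Z$ is finite-dimensional, $\sigma$ can be taken Fr\'echet differentiable at $z$.
\end{theorem}
\begin{proof}
Assume (ii), and let $(p,\lambda)\in\cS(z,y)$. We have $\langle p,tu\rangle+\langle\lambda,\sigma(z+tu)-y\rangle\ge0$ for small $t>0$. Dividing by $t$ and passing to the limit gives $\langle p,u\rangle\ge\langle\lambda,Tu\rangle$ for all $u$. So (i) follows from Proposition~\ref{prop:lin}.

Assume (i). Let $\lambda_0$ be positive on $Y_+\setminus\{0\}$, minimized over $V(z)$ at $y$, and such that $\langle\lambda_0,e\rangle=1$. There is $\kappa>0$ with $\|y_+\|\le\kappa\langle\lambda_0,y_+\rangle$ on $Y_+$. The convex function $z'\mapsto\inf\{\langle\lambda_0,y'\rangle:(z',y')\in C\}$ is finite at $z$, and it is bounded above near $z$ by \eqref{eq:int}. So it has a subgradient $-p_0$ at $z$. Then $(p_0,\lambda_0)\in\cS(z,y)$ and $p_0=\lambda_0\circ T$. Therefore
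\begin{equation}\label{eq:coercive}
(z+u,\ y-Tu+re-y_+)\in C,\quad y_+\in Y_+\qquad\Longrightarrow\qquad\|y_+\|\le\kappa r .
\end{equation}
The case $r=0$ is \eqref{eq:mult}, so $T$ is a multiplier.

Define $\rho(u):=\inf\{r\in\R:(z+u,y-Tu+re)\in C\}$. This function is convex, non-negative by \eqref{eq:coercive}, and finite near $0$ by \eqref{eq:int}. Also $\rho(0)=0$. Consider the convex cone $\cone(C-(z,y))$. By \eqref{eq:der} its closure contains $(u,-Tu)$, and by \eqref{eq:int} its interior contains $(0,e)$. Hence it contains $(u,-Tu+\varepsilon e)$ for every $\varepsilon>0$, and so $\rho(tu)\le\varepsilon t$ for small $t>0$. Thus $\rho$ has G\^ateaux derivative $0$ at the origin. By convexity, this is a Fr\'echet derivative if $Z$ is finite-dimensional.

For $u$ near $0$, the point $b(u):=y-Tu+\rho(u)e$ belongs to $V(z+u)+Y_+$, because $C$ is closed. By \eqref{eq:coercive}, the points of $V(z+u)+Y_+$ lying in $b(u)-Y_+$ form a compact set within distance $\kappa\rho(u)$ of $b(u)$. Let $\sigma(z+u)$ minimize $\lambda_0$ over that set. Then $\sigma(z+u)\in M(z+u)$ and
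\[
\|\sigma(z+u)-y+Tu\|\le(\kappa+\|e\|)\,\rho(u),
\]
which proves (ii) and the last assertion.
\end{proof}

We now turn to the size of the set where linearity fails. The key fact is that two multipliers for the same weight make the right-hand side vary quadratically in one direction.

\begin{lemma}\label{lem:minty}
Let $K\subset\R^m\times\R^n$. Let $\Sigma$ be the set of triples $(z,y,\lambda)$, with $(z,y)\in K$, $\lambda\in\R^n$, and $\lambda_n=1$, for which there are at least two vectors $p\in\R^m$ such that $(p,\lambda)$ attains its minimum over $K$ at $(z,y)$. Then $\Sigma$ is a countable union of sets with the following two properties.
\begin{itemize}
\item[(i)] The set is the image of a bounded set $A\subset\R^{m+n-2}$ under a Lipschitz map $\xi\mapsto(z(\xi),y(\xi),\lambda(\xi))$.
\item[(ii)] There are a constant $\kappa$ and unit vectors $q(\xi)\in\R^m$ such that
\[
|\langle q(\xi),z(\eta)-z(\xi)\rangle|\le\kappa|\eta-\xi|^2\quad\text{for all }\xi,\eta\in A.
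\]
\end{itemize}
\end{lemma}
\begin{proof}
For a given triple, the admissible vectors $p$ form a convex set. So there are an index $i$, rational numbers $a<b$, and admissible vectors $p^1,p^2$ whose $i$-th coordinates are $a$ and $b$. It suffices to treat the triples for which this is possible with fixed $i,a,b$ and with $z,y,\lambda,p^1,p^2$ bounded by a fixed integer. We may assume that $i=1$. For each such triple choose $p^1,p^2$, put $\bar p:=(p^1+p^2)/2$, and define
\[
\alpha:=(z_2,\dots,z_m,y_1,\dots,y_{n-1}),\qquad
\beta:=(\bar p_2,\dots,\bar p_m,\lambda_1,\dots,\lambda_{n-1}),\qquad \xi:=\alpha-\beta .
\]
The resulting points $\xi$ form a bounded set $A$.

Take a second triple, marked with tildes, and write $\Delta z=\tilde z-z$, and so on. For $j=1,2$, the numbers
\[
r_j:=\langle p^j,\Delta z\rangle+\langle\lambda,\Delta y\rangle,\qquad
\tilde r_j:=-\langle\tilde p^j,\Delta z\rangle-\langle\tilde\lambda,\Delta y\rangle
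\]
are non-negative. Since $\Delta\bar p_1=0$ and $\Delta\lambda_n=0$, the sum of these four numbers is $-2\langle\Delta\alpha,\Delta\beta\rangle$. Hence
\[
|\Delta\xi|^2=|\Delta\alpha|^2+|\Delta\beta|^2+r_1+r_2+\tilde r_1+\tilde r_2 .
\]
It follows that $|\Delta\alpha|\le|\Delta\xi|$, $|\Delta\beta|\le|\Delta\xi|$, and
\begin{equation}\label{eq:quad}
|\langle p^2-p^1,\Delta z\rangle|=|r_2-r_1|\le|\Delta\xi|^2 .
\end{equation}
The first coordinate of $p^2-p^1$ is $b-a$, and all the data are bounded. So \eqref{eq:quad} bounds $|\Delta z_1|$ by a constant multiple of $|\Delta\xi|$. The relations $0\le r_1\le|\Delta\xi|^2$ and $\lambda_n=1$ then do the same for $|\Delta y_n|$. Thus the triple is determined by $\xi$ and is a Lipschitz function of it. Finally, \eqref{eq:quad} gives (ii) with $q=(p^2-p^1)/|p^2-p^1|$ and $\kappa=1/(b-a)$.
\end{proof}

The next lemma is a known form of the Morse--Sard and Dubovitski\u{\i} theorems for functions of class $C^{1,1}$; see \cite{Bates} and \cite[Theorem 1.1]{FKR}. We include a short proof.

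\begin{lemma}\label{lem:sard}
Let $A\subset\R^k$ be bounded, and let $w:A\to\R$ satisfy $|w(\xi)-w(\eta)|\le\kappa|\xi-\eta|^2$ for all $\xi,\eta\in A$. Put $s:=\max\{k-2,0\}$. Then $\cH^s(w^{-1}(t))=0$ for almost every $t\in\R$.
\end{lemma}
\begin{proof}
We may assume that $k\ge2$ and, extending $w$ by continuity, that $A$ is compact. For $r=2^{-\nu}$, $\nu\in\mathbb N$, partition $\R^k$ into half-open dyadic cubes of side $r$. On each cube $I$ put $\theta_r:=r^{-2}\diam w(A\cap I)$, where $\diam\emptyset=0$. The functions $\theta_r$ are bounded by $k\kappa$ and vanish outside a fixed bounded set. They tend to $0$ off $A$ as $r\to0$.

Let $\xi$ be a density point of $A$, and let $N\in\mathbb N$. For small $r$, every point of the cube $I$ containing $\xi$ is within $r/N$ of $A$. Given two points of $A\cap I$, divide the segment between them into $N$ equal parts, and replace the inner division points by nearby points of $A$. Consecutive points of this chain are at distance at most $(\sqrt k+2)r/N$. Hence $\theta_r(\xi)\le\kappa(\sqrt k+2)^2/N$. So $\theta_r\to0$ almost everywhere, and $\int\theta_r\to0$ by dominated convergence.

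Let $N_r(t)$ be the number of cubes $I$ such that $t$ lies in the closed convex hull of $w(A\cap I)$. Then $\int_\R r^{k-2}N_r(t)\,dt=\int\theta_r$. By Fatou's lemma, $\liminf_{r\to0}r^{k-2}N_r(t)=0$ for almost every $t$. Since $w^{-1}(t)$ is covered by $N_r(t)$ cubes of side $r$, the result follows.
\end{proof}

Let $\Lambda$ be the compact set of all $\lambda\in Y^*$ that are non-negative on $Y_+$ and satisfy $\langle\lambda,e\rangle=1$. For $z\in U$ we define
\[
\Sigma(z):=\{(y,\lambda)\in Y\times\Lambda:\ (z,y)\in\cl C \text{ and } (p,\lambda)\in\cS(z,y)\text{ for at least two }p\}.
\]
By Proposition~\ref{prop:lin}, the projection of $\Sigma(z)$ onto $Y$ is exactly the set of points $y$ at which $\cL_{z,y}$ is not linear. We put $\cE:=\{z\in U:\Sigma(z)\ne\emptyset\}$. The next theorem needs no closedness, attainment, or properness assumption.

\begin{theorem}\label{thm:sens}
The following statements hold.
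\begin{itemize}
\item[(i)] If $n\le3$, then $\cE$ is negligible. Thus, for every $z\in U$ outside a negligible set, the Lagrange process is linear at all the minimal points of $(P(z))$.
\item[(ii)] If $n\ge4$, then $\cH^{n-3}(\Sigma(z))=0$ for every $z\in U$ outside a negligible set.
\item[(iii)] If $Z=\R^m$, then $\cE$ has $\sigma$-finite Hausdorff measure of dimension $m-1+\frac{n-1}{2}$.
\item[(iv)] If $Z=\R^m$ and the program is semialgebraic, then $\cE$ is contained in a semialgebraic set of dimension less than $m$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose coordinates in $Y$ such that $e=(0,\dots,0,1)$. Then $\lambda_n=1$ on $\Lambda$.

(i) and (ii). Put $s:=\max\{n-3,0\}$ and $B:=\{z\in U:\cH^s(\Sigma(z))>0\}$. We must show that $B$ is negligible. For $h\in Z\setminus\{0\}$ and $l\in\mathbb N$, let $\Sigma_{h,l}(z)$ be the set of pairs $(y,\lambda)\in\Sigma(z)$ with $|y|\le l$ for which there are $p^1,p^2\in Z^*$ such that
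\[
\|p^1\|,\|p^2\|\le l,\qquad (p^1,\lambda),(p^2,\lambda)\in\cS(z,y),\qquad\langle p^2-p^1,h\rangle\ge1/l .
\]
Bounded sequences in $Z^*$ have weak$^*$ convergent subsequences, and these conditions pass to the limit. So the map $z\mapsto\Sigma_{h,l}(z)$ has closed graph over $U$. Its values lie in a fixed compact set, and hence it is upper semicontinuous. Hausdorff content can be computed with open covers. Therefore the sets
\[
B_{h,l,r}:=\{z\in U:\ \cH^s_\infty(\Sigma_{h,l}(z))\ge1/r\},\qquad r\in\mathbb N,
\]
are relatively closed in $U$.

Fix a line $z_0+\R h$. Apply Lemma~\ref{lem:minty}, with $m=1$, to $K:=\{(t,y):(z_0+th,y)\in\cl C\}$. If $(y,\lambda)\in\Sigma_{h,l}(z_0+th)$, the two numbers $\langle p^1,h\rangle$ and $\langle p^2,h\rangle$ show that $(t,y,\lambda)$ belongs to the set $\Sigma$ of that lemma. On each of its countably many pieces, the coordinate $t=w(\xi)$ satisfies the hypothesis of Lemma~\ref{lem:sard} with $k=n-1$. The section of the piece at $t$ is a Lipschitz image of $w^{-1}(t)$, so it is $\cH^s$-null for almost every $t$. Consequently $B_{h,l,r}$ meets every line of direction $h$ in a set of length zero. Being relatively closed in the open set $U$, it is also nowhere dense.

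If $(h_i)$ has dense span in $Z$, then $\Sigma(z)=\bigcup_{i,l}\Sigma_{h_i,l}(z)$. Hence $B=\bigcup_{i,l,r}B_{h_i,l,r}$. So $B$ is Borel, meagre, and Aronszajn null.

(iii) Apply Lemma~\ref{lem:minty} to $K=\cl C$, and consider one of the pieces. For small $r$, the set $A$ is covered by $O(r^{-(m+n-2)})$ balls of radius $r$ centred in $A$. The image under $z(\cdot)$ of the part of $A$ in such a ball lies in a box with $m-1$ sides of length $O(r)$ and one side of length $O(r^2)$. That box is covered by $O(r^{-(m-1)})$ balls of radius $r^2$. Thus $z(A)$ is covered by $O(r^{-(2m+n-3)})$ balls of radius $r^2$. Its Hausdorff measure of dimension $(2m+n-3)/2$ is therefore finite.

(iv) Decompose $\cl C$ into manifolds as in (S3). Let $z\in U$ be a critical value of none of the restrictions of $\pi$ to them. Each point $(z,y)\in\cl C$ lies on a manifold whose tangent space at that point projects onto $Z$. This tangent space is annihilated by $\cS(z,y)$. If $(p^1,\lambda)$ and $(p^2,\lambda)$ belong to $\cS(z,y)$, it is annihilated by $(p^2-p^1,0)$, and so $p^1=p^2$.
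\end{proof}

\begin{remark}
Statement (iv) is the usual stratification argument (compare \cite{Ioffe}); we record it for Theorem~\ref{thm:both}. For $n=1$, statement (iii) is the classical bound on the set where a convex function is not differentiable. Each further objective adds one half to the dimension, and the dimension $m$ is reached at $n=3$.
\end{remark}

\begin{remark}
Let $z\in U\setminus\cE$. Then the scalarized marginal functions $z'\mapsto\inf_{y\in V(z')}\langle\lambda,y\rangle$ are G\^ateaux differentiable at $z$ simultaneously, for all $\lambda\in\Lambda$ whose infimum at $z$ is attained. Indeed, each of them is continuous at $z$ and has a unique subgradient there. Moreover, under the hypotheses of \cite[Theorem 5.8]{GM22}, the formula in that theorem becomes
\[
\Min DM(z,y)(u)=-Tu+\Min\cL_{z,y}(0),\qquad u\in Z,
\]
where $T$ is any operator that represents $\cL_{z,y}$.
\end{remark}

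Next we show that the threshold $n=3$ and both exponents in Theorem~\ref{thm:sens} are sharp, even among properly minimal points.

\begin{theorem}\label{thm:sharp}
Let $m\ge1$ and $n\ge2$, and order $Z=\R^m$ and $Y=\R^n$ by their non-negative orthants. There is a closed program with $\Omega=\R^{m+n-1}$, $F$ single-valued and continuous, $G$ linear, and $U=\R^m$, for which the sets
\[
\Pi(z):=\{y\in\Pos(V(z)):\ \cL_{z,y}\text{ is not linear}\}
\]
have the following properties.
\begin{itemize}
\item[(i)] If $n\ge4$, then $\Pi(z)$ has Hausdorff dimension at least $n-3$ for every $z\in\R^m$.
\item[(ii)] If $n\in\{2,3\}$, then $\{z:\Pi(z)\ne\emptyset\}$ has Hausdorff dimension $m-1+\frac{n-1}{2}$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $k:=n-1$. We first construct a set $A\subset(-\infty,0)^k$ and a function $w:A\to\R$ with
\begin{equation}\label{eq:holder}
|w(\xi)-w(\eta)|\le\tfrac12|\xi-\eta|^2\quad\text{for all }\xi,\eta\in A .
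\end{equation}
If $k\ge3$, every fibre $w^{-1}(t)$, $t\in\R$, will have dimension at least $k-2$. If $k\le2$, the range $w(A)$ will have dimension at least $k/2$.

Let $b\ge4$ be an integer. Number the elements of $J:=\{0,\dots,b-2\}^k$ consecutively from $0$. For $d\in J$, let $\tau(d)\in\{0,\dots,b^2-1\}$ be the residue modulo $b^2$ of the number assigned to $d$. Define
\[
A_b:=\Big\{\sum_{\nu\ge1}d_\nu b^{-\nu}:\ d_\nu\in J\Big\},\qquad
w_b\Big(\sum_{\nu\ge1}d_\nu b^{-\nu}\Big):=\sum_{\nu\ge1}\tau(d_\nu)\,b^{-2\nu}.
\]
If two sequences of digits first differ at the place $\nu$, the corresponding points are at distance at least $b^{-\nu}/(b-1)$, and the values of $w_b$ differ by at most $b^{2-2\nu}$. So $w_b$ is well defined and $|w_b(\xi)-w_b(\eta)|\le b^4|\xi-\eta|^2$.

If $k\le2$, then $w_b(A_b)$ consists of the numbers in $[0,1]$ whose digits in base $b^2$ are less than $(b-1)^k$. This self-similar set has dimension $k\log(b-1)/(2\log b)$, which tends to $k/2$ as $b\to\infty$.

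If $k\ge3$, each residue is taken by $\tau$ at least $N_b:=\lfloor(b-1)^k/b^2\rfloor\ge1$ times. Expand any $t\in[0,1]$ in base $b^2$. At each place, select $N_b$ elements of $J$ that $\tau$ maps to the corresponding digit of $t$. The uniform product measure on these choices gives a probability measure on $w_b^{-1}(t)$. It assigns mass at most $N_b^{-\nu}$ to each set of diameter less than $b^{-\nu}/(b-1)$. By the mass distribution principle, $w_b^{-1}(t)$ has dimension at least $\log N_b/\log b$, which tends to $k-2$.

Now list the pairs $(A_b,w_b+l)$, for $b\ge4$ and $l\in\mathbb Z$, as a sequence $(A^j,w^j)$. Dilate each $A^j$, transporting $w^j$ with it, so that \eqref{eq:holder} holds on $A^j$. Then translate these compact sets successively into $(-\infty,0)^k$, so far apart that
\[
\dist(A^i,A^j)^2>2(\sup|w^i|+\sup|w^j|)\quad\text{for } i\ne j .
\]
Their union $A$ and the resulting function $w$ have the required properties.

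We now build the program. Define
\[
f(\xi):=\sup_{\eta\in A}\big(w(\eta)-|\eta|^2+2\langle\eta,\xi\rangle\big)=|\xi|^2+\sup_{\eta\in A}\big(w(\eta)-|\xi-\eta|^2\big),\qquad \xi\in\R^k .
\]
This function is convex. By \eqref{eq:holder}, it is finite everywhere and $f(\eta)=|\eta|^2+w(\eta)$ for $\eta\in A$. On $\Omega=\R^k\times\R^m$ put
\[
F(\xi,t):=\big(\xi,\ \max\{|\xi|^2-t_1,\ f(\xi)-2t_1\}\big),\qquad G(\xi,t):=t .
\]
Clearly $U=\R^m$. The last component of $F$ is continuous, decreasing in $t_1$, and at least $|\xi|^2-t_1$. So each point $(z,y)\in C$ satisfies $F(\xi,z)\le y$ for some $\xi$ with $|\xi|^2\le y_n+z_1$. It follows by compactness that $C$ is closed.

Let $z\in\R^m$ and $\eta\in A$ satisfy $w(\eta)=z_1$. Put $y:=F(\eta,z)=(\eta,|\eta|^2-z_1)$ and $\lambda:=(-2\eta,1)$. All the coordinates of $\lambda$ are positive. For every $(\xi,t)\in\Omega$ we have
\begin{align*}
\langle\lambda,F(\xi,t)\rangle+t_1&\ge|\xi|^2-2\langle\eta,\xi\rangle\ge-|\eta|^2=\langle\lambda,y\rangle+z_1,\\
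\langle\lambda,F(\xi,t)\rangle+2t_1&\ge f(\xi)-2\langle\eta,\xi\rangle\ge w(\eta)-|\eta|^2=\langle\lambda,y\rangle+2z_1 .
\end{align*}
Hence $(p,\lambda)\in\cS(z,y)$ for both $p=(1,0,\dots,0)$ and $p=(2,0,\dots,0)$. Thus $y\in\Pi(z)$.

We have shown that the projection of $\Pi(z)$ onto the first $k$ coordinates contains $w^{-1}(z_1)$. This proves (i). It also shows that $\Pi(z)\ne\emptyset$ on $w(A)\times\R^{m-1}$, which gives the lower bound in (ii). The upper bound follows from Theorem~\ref{thm:sens}(iii).
\end{proof}

By Theorem~\ref{thm:branch}, no selection of $M$ that takes a value in $\Pi(z)$ at $z$ is differentiable there. We finish by determining when the scalar theory survives in full, with one operator acting as both multiplier and derivative.

\begin{theorem}\label{thm:both}
Let $m,n\ge1$. The following statements are equivalent.
\begin{itemize}
\item[(i)] Either $n\le2$ or $(m,n)=(1,3)$.
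\item[(ii)] For every closed program with $\dim Z=m$ and $\dim Y=n$, almost every $z\in U$, and every $y\in M(z)$, there is a linear Lagrange multiplier $T$ of $(P(z))$ at $y$ such that
\[
D(V+Y_+)(z,y)(u)=-Tu+D(V+Y_+)(z,y)(0)\quad\text{for all }u\in Z .
\]
\end{itemize}
For semialgebraic programs, the conclusion of (ii) holds for all $m$ and $n$, outside a semialgebraic set of dimension less than $m$.
\end{theorem}
\begin{proof}
Let $z\in U\setminus(\cN\cup\cE)$ and $y\in M(z)$. Choose a basis $(p_i,\lambda_i)$, $1\le i\le c$, of $\spn\cS(z,y)$ contained in $\cS(z,y)$. Since $\cL_{z,y}$ is linear, Proposition~\ref{prop:lin} shows that the $\lambda_i$ are linearly independent. Since $z$ is regular, there is a linear Lagrange multiplier $T$ with $\lambda_i\circ T=p_i$ for every $i$. Then $p=\lambda\circ T$ on all of $\cS(z,y)$. So $T$ represents $\cL_{z,y}$, and \eqref{eq:der} gives the formula in (ii).

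By Theorems~\ref{thm:mult} and~\ref{thm:sens}, the set $\cN\cup\cE$ is null under (i), and it lies in a semialgebraic set of dimension less than $m$ in the semialgebraic case. If (i) fails, then either $n\ge4$, or $n=3$ and $m\ge2$. Statement (ii) is refuted by Theorem~\ref{thm:sharp} in the first case and by Theorem~\ref{thm:peano} in the second.
\end{proof}

\begin{remark}
The conclusions of \cite{GM22} ask which of the many multipliers at a minimal point is the most appropriate. In the cases covered by Theorem~\ref{thm:both}, and for almost every right-hand side, the operator $T$ is a natural choice, since it is linear and it measures sensitivity. By Proposition~\ref{prop:lin}, two such operators differ by an operator with values in $\cL_{z,y}(0)\cap(-\cL_{z,y}(0))$. So they give the same scalar multiplier for every supporting weight.
\end{remark}

\section{Conclusions}\label{sec:con}
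We have determined when the processes of set-valued convex programming can be replaced by linear operators for almost every right-hand side. As multipliers, operators suffice with one constraint or with at most two objectives. As measures of sensitivity, they suffice with at most three objectives. In all other dimensions there are closed convex programs for which operators fail on an open set of right-hand sides. Such programs cannot be semialgebraic.

Three questions remain open. First, does Theorem~\ref{thm:mult}(ii) hold in a separable Banach space, with an Aronszajn null exceptional set, as Theorem~\ref{thm:sens}(i) does? Second, for $m\ge2$ and $n\ge3$, how large can the set of minimal points without a linear multiplier be, for a set of right-hand sides of positive measure? Third, our proofs count dimensions in $Y$. Is there a natural class of programs with infinitely many objectives for which statement (A) or (B) of the Introduction remains true?

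\end{document}
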